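# A short convergence proof for a parallel projection method for a system of generalized extended variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thakur and Varghese stated that their three-step parallel projection method converges strongly to a solution of a cyclic system of variational inequalities in a Hilbert space. They assume that a solution exists, that the mappings are relaxed cocoercive and Lipschitz continuous, and that the step sizes satisfy certain inequalities and divergence conditions. We give a short, self-contained proof under the same hypotheses, with solutions understood, as in their proof, in the sense of the associated projection equations. One summation identity, applied first to the errors and then to their upper limits, gives the convergence. This also closes a gap in the original argument.

**Keywords:** system of variational inequalities, parallel projection method, relaxed cocoercive mapping, strong convergence.

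**2020 AMS Subject Classification:** 47J20, 47J25, 47H09.

## 1. Introduction

Projection methods for systems of relaxed cocoercive variational inequalities were studied by Verma [6] and, for three operators, by Shang et al. [4]. Yang et al. [9] considered a parallel method. Thakur and Varghese [5] proposed a parallel method for a system with nine mappings, and their main result [5, Theorem 4] asserts its strong convergence.

The proof in [5], the only one we know, passes to a fixed point formulation, estimates the three errors separately, adds the estimates, and applies a lemma of Weng [7] to a product norm. The last step needs $\sum_n\min_i\Theta_{i,n}=\infty$ for certain numbers $\Theta_{i,n}\ge0$, whereas the theorem assumes only $\sum_n\Theta_{i,n}=\infty$ for each $i$. Under these hypotheses the minimum can vanish for every $n$ (Remark 5).

We use the sum of the errors only to see that they are bounded. The identity that gives this bound, applied a second time, forces their upper limits to vanish. No fixed point formulation, product norm or quoted convergence lemma is needed, and there are no case distinctions.

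Several ingredients are known. The one-step estimate and its summation come from [5], and Lemmas 1 and 2 are standard (see, for example, [3, 6]). The scalar comparison in Step 2 is the usual argument behind the lemmas of Weng [7] and Xu [8]. Proving boundedness first and then comparing upper limits is familiar from small-gain theory; see Jiang et al. [2]. Our contribution is to observe that the step-size conditions of [5] complete this argument directly. Everything we use is proved below.

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_Kw$ be the point of $K$ nearest to $w$. The index $i\in\{1,2,3\}$ is read modulo $3$. Fix $\rho_i>0$, a set $D\subseteq H$, and mappings $T_i:H^3\to H$ and $g_i,h_i:D\to H$. For $u=(u_1,u_2,u_3)\in D^3$ put
$$F_i(u)=h_i(u_{i+1})-\rho_iT_i(u_{i+1},u_{i+2},u_i).$$
The problem is to find $u^*\in D^3$ such that, for each $i$,
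$$g_i(u_i^*)\in K,\qquad \langle g_i(u_i^*)-F_i(u^*),\,v-g_i(u_i^*)\rangle\ge0\quad\text{for all }v\in K. \tag{1}$$

In [5], $u^*$ is written $(x^*,y^*,z^*)$ and the $\rho_i$ are written $\rho,\eta,\sigma$. There $g_i,h_i$ are declared on $K$ but evaluated at points of $H$; the set $D$ covers both readings.

**Lemma 1.** *Let $w^*\in H$ and $p^*\in K$ satisfy $\langle p^*-w^*,v-p^*\rangle\ge0$ for all $v\in K$. Then $\|P_Kw-p^*\|\le\|w-w^*\|$ for all $w\in H$.*

*Proof.* Put $p=P_Kw$. For $v\in K$, the function $s\mapsto\|p+s(v-p)-w\|^2$ on $[0,1]$ is least at $0$, so $\langle p-w,v-p\rangle\ge0$. Take $v=p^*$ here and $v=p$ in the hypothesis, and add. This gives $\|p-p^*\|^2\le\langle w-w^*,p-p^*\rangle$, and the Cauchy–Schwarz inequality finishes the proof. □

The lemma and its proof show that (1) is equivalent to $g_i(u_i^*)=P_KF_i(u^*)$ for $i=1,2,3$. These are the equations [5, (4)], which that paper identifies with its problem and uses throughout. See also Remark 6.

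## 3. Algorithm

For $u\in D^3$ put $G_i(u)=u_i-g_i(u_i)+P_KF_i(u)$.

**Algorithm 1** ([5]). *Given $u_0=(u_{1,0},u_{2,0},u_{3,0})$ and step sizes $t_{i,n}\in[0,1]$, define $u_n=(u_{1,n},u_{2,n},u_{3,n})$ by*
$$u_{i,n+1}=(1-t_{i,n})u_{i,n}+t_{i,n}G_i(u_n),\qquad i=1,2,3,\quad n\ge0. \tag{2}$$

The step sizes are called $\alpha_n,\beta_n,\gamma_n$ in [5]. A sequence generated by the algorithm must lie in $D^3$ for (2) to be defined. This is automatic if $D=H$.

**Definition.** Let $\phi,\psi,\mu>0$. A mapping $A:D\to H$ is *relaxed $(\phi,\psi)$-cocoercive and $\mu$-Lipschitz continuous* if
$$\langle q,p\rangle\ge-\phi\|q\|^2+\psi\|p\|^2,\qquad \|q\|\le\mu\|p\| \tag{3}$$
whenever $p=x-x'$ and $q=Ax-Ax'$. A mapping $T:H^3\to H$ has these properties *in the first variable* if (3) holds whenever $p=x-x'$ and $q=T(x,y,z)-T(x',y',z')$.

We keep the last condition as it is in [5]. It forces $T$ to be independent of its other two variables, as one sees by taking $x=x'$. Benhadid [1] has criticized its use in the literature.

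**Lemma 2.** *If $p,q$ satisfy (3) and $r>0$, then $\|p-rq\|\le\theta(r;\phi,\psi,\mu)\|p\|$, where*
$$\theta(r;\phi,\psi,\mu)=\sqrt{1-2r\psi+2r\phi\mu^2+r^2\mu^2}.$$

*Proof.* By (3), $\|p-rq\|^2\le(1-2r\psi)\|p\|^2+(2r\phi+r^2)\|q\|^2\le\theta^2\|p\|^2$. □

## 4. Main results

**Theorem 3.** *For $i=1,2,3$, suppose that*

- *$T_i$ is relaxed $(\phi_i,\psi_i)$-cocoercive and $\mu_i$-Lipschitz continuous in the first variable;*
- *$g_i$ is relaxed $(\zeta_i,\omega_i)$-cocoercive and $\tau_i$-Lipschitz continuous;*
- *$h_i$ is relaxed $(\delta_i,\lambda_i)$-cocoercive and $\nu_i$-Lipschitz continuous.*

*Put*
$$a_i=1-\theta(1;\zeta_i,\omega_i,\tau_i),\qquad b_i=\theta(\rho_i;\phi_i,\psi_i,\mu_i)+\theta(1;\delta_i,\lambda_i,\nu_i),$$
$$\Theta_{i,n}=a_it_{i,n}-b_{i-1}t_{i-1,n},$$
*and assume, for each $i$, that*

(i) $a_i>0$;

(ii) $\Theta_{i,n}\ge0$ *for all $n$;*

(iii) $\sum_{n=0}^\infty\Theta_{i,n}=\infty$.

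*If $u^*$ solves (1) and $\{u_n\}$ is generated by Algorithm 1, then $u_{i,n}\to u_i^*$ strongly for each $i$.*

In the notation of [5], $a_i=1-\theta_{3i}$ and $b_i=\theta_{3i-2}+\theta_{3i-1}$. Thus (i)–(iii) are exactly the conditions of [5, Theorem 4].

*Proof.* **Step 1: the error estimate.** Fix $n$, put $d_i=u_{i,n}-u_i^*$ and $e_{i,n}=\|d_i\|$, and let $\Delta$ denote the value of a term at $u_n$ minus its value at $u^*$. Then
$$G_i(u_n)-u_i^*=(d_i-\Delta g_i)+\big(P_KF_i(u_n)-g_i(u_i^*)\big),$$
$$\Delta F_i=(d_{i+1}-\rho_i\Delta T_i)-(d_{i+1}-\Delta h_i).$$
By (1) and Lemma 1, $\|P_KF_i(u_n)-g_i(u_i^*)\|\le\|\Delta F_i\|$. Lemma 2 bounds the other three brackets, so
$$\|G_i(u_n)-u_i^*\|\le(1-a_i)e_{i,n}+b_ie_{i+1,n}. \tag{4}$$
Hence, by (2),
$$e_{i,n+1}\le e_{i,n}-t_{i,n}(a_ie_{i,n}-b_ie_{i+1,n}). \tag{5}$$

**Step 2: convergence.** A shift of the index gives, for all $v\in\mathbb R^3$,
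$$\sum_i t_{i,n}(a_iv_i-b_iv_{i+1})=\sum_i\Theta_{i,n}v_i. \tag{6}$$
Take $v_i=e_{i,n}$. By (5) and (ii), $\sum_ie_{i,n}$ is nonincreasing, so each $L_i=\limsup_n e_{i,n}$ is finite.

Let $r>b_iL_{i+1}/a_i$. For all large $n$ we have $b_ie_{i+1,n}\le a_ir$, and then (5) gives
$$e_{i,n+1}-r\le(1-a_it_{i,n})(e_{i,n}-r).$$
The factors $1-a_it_{i,n}$ lie in $[0,1]$. Their product from any index onward is $0$, because $\sum_na_it_{i,n}\ge\sum_n\Theta_{i,n}=\infty$. Thus $L_i\le r$ for every such $r$, that is, $a_iL_i\le b_iL_{i+1}$.

Now take $v_i=L_i$ in (6):
$$\sum_i\Theta_{i,n}L_i\le0\qquad\text{for every }n.$$
All the terms are nonnegative, so all vanish. By (iii), for each $i$ some $\Theta_{i,n}$ is positive. Therefore $L_i=0$. □

The case of identity mappings is [5, Corollary 6].

**Corollary 4.** *Let $D=H$, let $g_i$ and $h_i$ be the identity, and let $T_i$ be as in Theorem 3. Suppose that, for each $i$, the numbers*
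$$t_{i,n}-\theta(\rho_{i-1};\phi_{i-1},\psi_{i-1},\mu_{i-1})\,t_{i-1,n},\qquad n\ge0,$$
*are nonnegative and have infinite sum. If $u^*$ solves (1), then Algorithm 1 converges strongly to $u^*$.*

*Proof.* The identity satisfies (3) with $(\phi,\psi,\mu)=(1,2,1)$, and $\theta(r;1,2,1)=|1-r|$. So Theorem 3 applies with $a_i=1$ and $b_i=\theta(\rho_i;\phi_i,\psi_i,\mu_i)$. □

The next two remarks compare our treatment with [5] and are not needed for the proof. In both, $H=\mathbb R$, $T_i(x,y,z)=x$, and all nine mappings carry the constants $(1,2,1)$.

**Remark 5 (the gap in the earlier proof).** Let $K=D=\mathbb R$, let $g_i,h_i$ be the identity, and let $\rho_i=\frac12$. Then $a_i=1$, $b_i=\frac12$, and $u^*=0$ solves (1). Put $t_{i,n}=\frac12$ if $n\equiv i\pmod 3$ and $t_{i,n}=1$ otherwise. For $n\equiv j\pmod 3$,
$$(\Theta_{j,n},\Theta_{j+1,n},\Theta_{j+2,n})=\left(0,\tfrac34,\tfrac12\right).$$
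Conditions (i)–(iii) hold, but the factor $\max_i(1-\Theta_{i,n})$ in [5, (21)] equals $1$ for every $n$. That inequality therefore does not yield convergence.

**Remark 6 (the meaning of a solution).** The display [5, (1)] leaves the requirement $g_i(u_i^*)\in K$ unstated and writes the test vectors as $h_i(x)\in K$. Its identification with the projection equations presupposes our reading (1), and the theorem would be false if either convention were dropped. To see this, take $D=K=[0,1]$ and $\rho_i=t_{i,n}=1$.

- If $g_i(x)=h_i(x)=x-1$, then $u^*=0$ satisfies the inequalities in (1), but $g_i(0)\notin K$.
- If $g_i(x)=x$ and $h_i(x)=x+2$, then $K\cap h_i(D)$ is empty, so $u^*=0$ passes vacuously when the test vectors are restricted to that set.

In both cases (i)–(iii) hold, yet $u_n=(1,1,1)$ for all $n\ge1$.

## 5. Algorithms for common elements

The same proof gives [5, Theorem 7]. Let $S_1,S_2,S_3$ be nonexpansive mappings from subsets of $H$ into $H$.

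**Algorithm 2** ([5]). *Given $u_0$ and $t_{i,n}\in[0,1]$, put*
$$u_{i,n+1}=(1-t_{i,n})u_{i,n}+t_{i,n}S_iG_i(u_n),\qquad i=1,2,3,\quad n\ge0.$$

**Theorem 7.** *Let the mappings $T_i,g_i,h_i$ and the step sizes satisfy the hypotheses of Theorem 3. Suppose that $u^*$ solves (1) and that $S_iu_i^*=u_i^*$ for each $i$. Then every well-defined sequence generated by Algorithm 2 converges strongly to $u^*$.*

*Proof.* Since $\|S_iG_i(u_n)-u_i^*\|\le\|G_i(u_n)-u_i^*\|$, estimate (4) again gives (5). Step 2 applies unchanged. □

## 6. Conclusion

Under the hypotheses of Thakur and Varghese, and with solutions understood as in (1), convergence of the parallel projection method follows from the estimate (5) and two uses of the identity (6). The first use bounds the errors, and the second shows that their upper limits are zero. The three divergence conditions are used separately, so no assumption on $\min_i\Theta_{i,n}$ is required.
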